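# The Depth of Range Partition in Bounded-Degree Dataflow Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract–** When a task can have only $f$ input and output channels, hash partition across $m$ machines takes $\log_f m$ stages. Range partition by the usual plan, which agrees on boundaries before it moves the data, takes at least twice as many. We determine the number of stages that range partition needs, to within an additive constant of two. The dataflow graph is chosen without seeing the keys, items may be copied but not coded, and random bits are shared. Keys are distinct, and all machines start with the same number of items, between $f$ and $m^{O(1)}$. Let $f$ be any fixed power of $m$. For comparison-based schemes, which include the usual sampling methods, the optimal depth is $\frac43\log_f m+O(1)$. The lower bound allows unlimited control traffic. For integer keys of logarithmic length, the optimal depth is $\log_f m+O(1)$, as for hash partition. The second result also sorts $n$ such keys in $\lfloor\log_L n\rfloor+2$ rounds of massively parallel computation with shared randomness and $L=n^{\delta}$ items per machine.

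## 1. INTRODUCTION

A data analytics job is commonly compiled into a graph of tasks before it reads any data. Its repartitioning steps are mostly of two kinds. In hash partition, the destination of an item is known from the outset. In range partition, machine $i$ must receive the $i$-th of $m$ nearly equal ranges of keys, so the destination depends on the whole input.

Vojnović, Xu and Zhou [18] describe how the SCOPE system resolves this dependence. Samples travel up a tree to a coordinator, boundaries travel back, and then the items are shuffled. They ask how large the sample must be. Their execution graph has a second cost, which no choice of sample size removes: the shuffle waits for the boundaries.

This wait matters when the number of channels per task is limited, which is why SCOPE later adopted a multi-stage shuffle [14]. With at most $f$ channels per task, gathering, broadcasting and shuffling each take about $\log_f m$ stages. The first two can be combined, leaving $2\log_f m$ stages against $\log_f m$ for hash partition. This leads to the following question.

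> *Q) How much deeper than hash partition does range partition have to be?*

The answer depends on whether a scheme only compares keys or also reads their bits. In both cases, our schemes start moving items before any task knows the boundaries.

### 1.1 Summary of Our Results

The results hold in the model of Section 2: a graph independent of the keys, indivisible items with distinct keys, equal input sizes, and shared randomness. In this summary the depth $r\ge2$ and the accuracy are fixed, and the number of items per machine is a sufficiently large polynomial in $m$. Define
$$\gamma(r)=r-\frac{\lceil r/2\rceil+1}{2}.$$

1) **Comparison-based schemes.** The least degree that permits range partition in $r$ stages is $m^{1/\gamma(r)}$, up to polylogarithmic factors (Theorems 1 and 2). Since $\gamma(r)=3r/4-O(1)$, ordering costs these schemes a factor of $4/3$ in depth.

2) **Integer keys.** For keys of polylogarithmic length, degree $m^{1/(r-1)+o(1)}$ suffices (Theorem 3). This is within one stage of hash partition. For every $r\ge3$ it is polynomially smaller than the degree of any comparison-based scheme.

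3) **Parallel sorting.** With one more stage, the integer scheme needs little control traffic and also computes exact ranks. This gives sorting in $\lfloor\log_L n\rfloor+2$ rounds on machines that hold $L=n^\delta$ items (Corollary 2). The classical bound is $O(\log_L n)$ [10]. We know of no earlier bound with leading constant one.

Table 1: Degree $f$ and depth $r$ serve $f^{x-o(1)}$ machines, for the exponents $x$ shown.

| Depth $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Share a sample, then shuffle | 1 | 1 | 2 | 2 | 3 | 3 | 4 |
| Comparison-based (optimal) | 1 | 1.5 | 2.5 | 3 | 4 | 4.5 | 5.5 |
| Integer keys | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| Hash partition | 2 | 3 | 4 | 5 | 6 | 7 | 8 |

### 1.2 Outline of the Paper

Section 2 defines the model. Section 3 treats comparison-based schemes and Section 4 treats integer keys. Section 5 covers earlier work, and Section 6 lists what remains open. The theorems are proved in the Appendix.

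## 2. RANGE PARTITION IN A DATAFLOW GRAPH

### 2.1 Schemes and Their Guarantee

There are $m\ge2$ sites with $B$ items each, and $n=mB$. Keys are distinct. Ties can be broken by input position if equal keys are allowed to straddle a boundary. We write $\log$ for the logarithm to base two.

**DEFINITION 1 (SCHEME).** *A scheme of depth $r$ and degree $f$ runs on a graph with layers $0,\dots,r$ of $m$ vertices each. Edges join consecutive layers, and all in-degrees and out-degrees are at most $f$. The graph may depend on shared random bits but not on the keys. Layer $0$ consists of the sites, and layer $r$ consists of sinks $1,\dots,m$.*

*In stage $t$, every vertex of layer $t-1$ sends some of its items and a control message on each outgoing edge. Its choices depend only on the random bits and on what it received (for a site, its input). Items can be copied or discarded, but cannot be recovered from control messages.*

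Thus a control message may contain keys, but not the payloads of items.

A run *succeeds with load $\kappa\ge1$* if the following hold:

- No vertex receives more than $\kappa B$ items, counting copies.
- Each item is kept by exactly one sink.
- For $i<j$, the keys kept by sink $i$ are smaller than those kept by sink $j$.

With load $1+\epsilon$, the output is an $\epsilon$-accurate balanced partition in the sense of [18].

The *cone* of a vertex is the set of sites from which it can be reached. A cone in layer $t$ has at most $f^t$ sites.

**DEFINITION 2 (COMPARISON-BASED).** *Identify items by site and input position. A scheme is comparison-based if, for fixed random bits, the items that a vertex sends on each edge depend only on the relative order of the keys in its cone.*

This includes every method that samples by position, compares keys and counts.

### 2.2 How Deep Must Any Scheme Be?

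If $B\ge3\log n$, every scheme that succeeds with probability at least $1/2$ on all inputs has
$$f^r\ge m/2. \tag{1}$$
To see this, assign the keys $1,\dots,n$ to the items at random. On success, some sink keeps $B$ consecutive keys, all from its cone. If $f^r<m/2$, this has probability at most $mn2^{-B}<1/2$.

### 2.3 A Common Routing Pattern

Both of our schemes use $P\ge m$ virtual vertices per layer, which are later assigned to the $m$ real ones. Put $B'=n/P$. The address of a virtual vertex is a string of $D$ digits.

Stage 1 *scatters* the items. Each site divides its items by position into packets of a prescribed size, the last possibly smaller. It sends each packet to an independent uniformly random address. *Class $o$* is the set of items whose packet address ends in the string $o$.

Later stages overwrite the address from the left. We write a vertex as $(c,o)$, where the *cell* $c$ is the part already overwritten. To route across $k$ digits, vertex $(c,vo')$ sends to the vertices $(cu,o')$, where $u$ and $v$ have $k$ digits. Consequently $(c,o)$ receives only items of class $o$, and at most one copy of each.

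## 3. COMPARISON-BASED RANGE PARTITION

### 3.1 Pipelined Sampling Approach

A vertex in layer $t$ can estimate relative ranks to within about $f^{-t/2}$. Early stages can therefore narrow the possible destinations of an item by a factor $\sqrt f$ each. Halfway through, the vertices that serve a given part of the key space are few enough to share one sample. From then on they make the same errors, and each stage gains a full factor $f$.

Let $s=\lceil r/2\rceil$ and $D=2r-s-1=2\gamma(r)$. Digits are in base $g$, so $P=g^D$, and a cell is also read as an integer. A *$t$-block* is a maximal set of addresses that agree outside their last $\min(2t,D)$ digits. Let $F(x)$ be the fraction of keys that are at most $x$.

> **Pipelined Sampling Scheme**
>
> Parameters: accuracy $\eta$, oversampling factor $\lambda$
>
> 1. SAMPLE: Scatter the items. Independently, sample each key with probability $\lambda/B'$ and give it a uniformly random address. Control messages give each vertex of layer $t$ the sample of its $t$-block. In layer $s$ they also give it the sample of the next $s$-block. The estimate $\hat F(x)$ of a block is its number of sampled keys at most $x$, divided by its expected sample size.
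> 2. NARROW: For $t=1,\dots,s-1$, layer $t$ routes across one digit. Key $x$ goes to every child cell $c$ with $g^t\hat F(x)\in[c-2\eta,\,c+1+2\eta]$.
> 3. AGREE: In layer $s$, let $b_c$ be the least sampled key with $g^{s-1}\hat F(b_c)\ge c$, using the $s$-block that contains cell $c$. Set $b_0=-\infty$ and $b_{g^{s-1}}=+\infty$. Cell $c$ takes the range $[b_c,b_{c+1})$ and discards other items.
> 4. SPLIT: For $t=s,\dots,r-1$, each vertex of layer $t$ cuts its cell's range into $g^2$ intervals by a fixed rule. The intervals contain equally many sampled keys of its $t$-block, up to one. It routes across two digits accordingly and passes on the interval ends.

### 3.2 Sufficient Degree for Comparison-Based Schemes

**THEOREM 1.** *For every $r\ge2$ there is a constant $C_r$ with the following property. Let $0<\epsilon\le1$ and $H=C_r\epsilon^{-4}\log n$, and suppose that $B\ge H$. Then there is a comparison-based scheme of depth $r$ and degree $Hm^{1/\gamma(r)}$ that, on every input, succeeds with load $1+\epsilon$ with probability at least $1-1/n$. On the same event, each vertex receives at most $Hm$ keys in control messages.*

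The proof is in Appendix A.

### 3.3 Necessary Degree for Comparison-Based Schemes

**THEOREM 2.** *There is an absolute constant $C$ with the following property. Suppose that a comparison-based scheme of depth $r\ge1$ and degree $f$ succeeds with load $\kappa$ with probability at least $1/2$ on every input. Then*
$$m\le(Cr\kappa\log^2m)^{r+3}\,f^{\gamma(r)}.$$
*This holds for every $B\ge1$ and for control messages of any size.*

The proof is in Appendix B. It considers the items in a narrow interval of keys. They must pass through the few middle-layer vertices that can reach their sinks. A comparison-based vertex cannot recognize these items accurately, so any fixed small set of vertices receives few of them in expectation.

The expectation alone is not enough, because their sinks depend on the input. We need a tail bound that holds for all possible sinks at once. The obstacle is that cones overlap, and a scheme can steer items toward vertices that share information. We bound this steering by induction over the layers.

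## 4. RANGE PARTITION FOR INTEGER KEYS

### 4.1 Why Do the Bits of a Key Help?

Suppose now that keys lie in $\{1,\dots,2^w\}$, where $w\ge2$. Two vertices with disjoint samples can then choose the same approximate median without communicating. Each runs a binary search on the key space and stops at the first point that is balanced enough. If the stopping threshold is random and shared, they almost always stop at the same point.

Occasional disagreement still has to be handled, since every item must be delivered. A vertex in doubt therefore follows all candidates and copies items as needed. Counts travel with the items and become exact at the end of the routing, where they identify the right candidate.

### 4.2 Candidate Cut Approach

Addresses are now binary and $P=2^D$. For $0\le j\le D$ put $N_j=n/2^j$ and $e_j=\nu N_j$, where $\nu\ll\eta$ are accuracy parameters. Draw independent shared thresholds $\theta_j$ uniformly from $[\eta N_j,2\eta N_j]$.

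For an interval $R$, let $|R|$ be the number of keys in it, and let
$$\varphi_R(y)=\#\{\text{keys in }R\text{ that are}\le y\}-\#\{\text{keys in }R\text{ that are}>y\}.$$
A *cut* is an integer $0<y<2^w$. Put $y^\pm=y\pm2^i$, where $2^i$ is the largest power of two dividing $y$. At depth $j$, the cut $y$ *passes with slack $u$* for a function $\varphi$ if
$$\varphi(y^-)<-\theta_j+ue_j,\qquad|\varphi(y)|\le\theta_j+ue_j,\qquad\varphi(y^+)>\theta_j-ue_j.$$

A *branch* for a cell $c$ of length $j$ is a sequence of cuts $y_0,\dots,y_{j-1}$. It defines intervals $R_0\supseteq\dots\supseteq R_j$. Here $R_0$ is the key space, and $R_{i+1}$ is the part of $R_i$ at most $y_i$ or above $y_i$, according to bit $i+1$ of $c$. We call $R_j$ the interval of the branch.

The *reference branch* of a cell is the one in which every $y_i$ passes at depth $i$ with slack $0$ for $\varphi_{R_i}$. It exists and is unique (Appendix C.1). The reference intervals of the $P$ full addresses partition the key space in order.

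A vertex $(c,o)$ estimates $\varphi_R$ by counting only class $o$ and multiplying by $2^{|o|}$.

> **Candidate Cut Scheme**
>
> Parameters: depths $0=j_0\le j_1\le\dots\le j_d=D$, with gaps at most $\lceil D/d\rceil$
>
> 1. SCATTER: Scatter the items. Each vertex of layer 1 starts with the empty branch.
> 2. EXTEND: For $t=1,\dots,d$, each vertex $(c,o)$ of layer $t$ extends its branches from length $j_{t-1}$ to length $j_t$. It does so in every way in which the new cuts pass with slack $2$ for its estimates. Each extension goes to the successor with the corresponding cell, along with the items in its interval and its class-$o$ *counts*. These are the values $\varphi_{R_i}(y_i^-),\varphi_{R_i}(y_i),\varphi_{R_i}(y_i^+)$ for all its cuts, and the number of keys below its interval, all restricted to class $o$.
> 3. MERGE: On receipt, a vertex keeps the branches that came from all its predecessors and adds up their counts.
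> 4. RESOLVE: In layer $d+1$, vertex $v\in\{0,\dots,P-1\}$ selects the branch whose counts pass with slack $0$. It sends the items in that branch's interval to sink $\lfloor vm/P\rfloor+1$.

### 4.3 Sufficient Degree for Integer Keys

**THEOREM 3.** *There is an absolute constant $C$ with the following property. Let the keys be distinct elements of $\{1,\dots,2^w\}$, let $d\ge1$ be an integer, and let $0<\epsilon\le1/2$. Put*
$$\Gamma=(w/\epsilon)^C\,2^{C\sqrt{\log m\,\log w}},$$
*and suppose that $B\ge\Gamma m^{1/d}$. Then there are schemes of degree $\Gamma m^{1/d}$ that, on every input and with probability at least $1-\epsilon$, succeed with load $1+\epsilon$ and have the following further properties.*

*(a) The first has depth $d+2$. Each vertex sends at most $(1+\epsilon)B$ items, and sends and receives at most $\Gamma m^{1/d}$ control words of $O(w)$ bits. The sinks learn the exact ranks of their items.*

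*(b) The second has depth $d+1$. Each vertex receives at most $\Gamma m$ control words.*

The proof is in Appendix C. For fixed $\epsilon$ and polylogarithmic $w$, we have $\Gamma=m^{o(1)}$.

### 4.4 Optimal Depth and Parallel Sorting

**COROLLARY 1.** *Fix $0<\alpha<1$ and $0<\epsilon\le1/2$. Let $f=m^\alpha$, $f\le B\le m^{O(1)}$ and $w=O(\log n)$. For large $m$, the least depth of a degree-$f$ scheme that succeeds with load $1+\epsilon$ with probability at least $1-\epsilon$ lies in*
$$\left[\tfrac43\log_fm,\ \tfrac43\log_fm+2\right]$$
*for comparison-based schemes, and in $[\log_fm,\ \log_fm+2]$ for general schemes.*

For the upper bounds, use Theorem 1 with $r=\lfloor4/(3\alpha)\rfloor+2$ and Theorem 3(b) with $d=\lfloor1/\alpha\rfloor+1$. For the lower bounds, use Theorem 2 and (1). The required inequalities follow from $3(r-1)/4\le\gamma(r)\le3r/4-1/2$.

**COROLLARY 2.** *Fix $0<\delta<1$ and $0<\epsilon\le1/2$. Suppose that $n/L$ machines share random bits and each holds $L=n^\delta$ items, with distinct keys of $O(\log n)$ bits. For large $n$ they can sort the items and compute all ranks in $\lfloor\log_Ln\rfloor+2$ rounds, with probability at least $1-\epsilon$. In each round a machine sends and receives at most $(1+\epsilon)L$ items and $o(L)$ other words.*

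This is Theorem 3(a) with $d=\lfloor1/\delta\rfloor$, followed by local sorting. Since $d>1/\delta-1$, we have $\Gamma m^{1/d}=o(L)$.

## 5. RELATED WORK

The sample size for range partition was studied by Chaudhuri, Motwani and Narasayya [4], and for distributed inputs in [18]. Harsh, Kale and Solomonik [11] and Yang, Harsh and Solomonik [19] trade sample size against rounds of sampling and counting. Each of their rounds contains global operations, whose depth our model counts.

Randomized sorting in logarithmic time on bounded-degree networks is due to Reif and Valiant [15]. Multi-level sample sort [9, 1] moves the data few times, but sorts a sample and broadcasts splitters before each move. Goodrich [10] obtained $O(\log_Ln)$ rounds in the bulk-synchronous model. Roughgarden, Vassilvitskii and Wang [16] prove lower bounds of about $\log_Ln$ rounds in their shuffle model for functions such as parity, which exact ranks determine. Corollary 2 attains this leading constant. Dong, Wang and Yi [7] study the total volume of communication for sorting with a data-independent communication pattern.

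The closest lower bound we know is that of Dobrokhotova-Maikova, Kozachinskiy and Podolskii [6]. They show that networks of $k$-input comparators need depth about $2\log_kn$. Such networks are deterministic and have neither copies nor control messages. Theorem 1 shows that the constant two does not carry over to our model.

We use several known ideas. The initial scatter follows Valiant [17]. Estimating ranks from a random part of the input and correcting later is central to the networks of Leighton and Plaxton [13]. Shared random thresholds that make independent estimates agree, including for medians, come from the work of Impagliazzo, Lei, Pitassi and Sorrell on replicability [12]. Short lists of possible outputs are studied in [3, 5]. Lemma 1 is related to the tail bounds for read-$k$ families [8] and for decision forests [2], and we prove it directly.

## 6. CONCLUSION

In a fixed dataflow graph of polynomial degree, comparison-based range partition is $4/3$ times as deep as hash partition, up to an additive constant. With short integer keys, only an additive constant remains. These results are asymptotic, and we have not optimized the factors $H$ and $\Gamma$.

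We do not know whether the extra stage in Theorem 3(b) is necessary, or whether $\Gamma$ can be made polylogarithmic. Theorem 2 does not cover graphs that adapt to the keys, or schemes that code payloads together. Our upper bounds assume known, equal input sizes, and it would be useful to extend them to the unknown sizes considered in [18].

# APPENDIX

Both upper bounds use the following consequence of Bernstein's inequality. Let $Z$ be a sum of independent variables with values in $[0,\sigma]$, let $\mathbf EZ\le\mu$, and let $0<\eta\le1$. Then
$$\mu/\sigma\ge30\eta^{-2}\ln n\quad\Longrightarrow\quad\mathbf P[\,|Z-\mathbf EZ|>\eta\mu\,]\le2n^{-10}. \tag{2}$$
There are at most $n^2$ nonempty intervals of keys, and each proof applies (2) to $O(n^5)$ sums. We may therefore assume that all these estimates hold together, including for intervals chosen during the run. If the random graph exceeds the stated degree, we delete the excess edges and count the run as failed.

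## A. PIPELINED SAMPLING SCHEME

We prove Theorem 1. Set
$$g=\lceil(4m/\epsilon)^{1/D}\rceil,\qquad\eta=\frac{\epsilon}{40r},\qquad\lambda=\lceil30\eta^{-2}\ln n\rceil.$$
Then $4m/\epsilon\le P\le2^{D+2}m/\epsilon$, and $B\ge H$ gives $B'\ge\lambda$. Packets have size $\lfloor B'/\lambda\rfloor$.

Each real vertex hosts at most $\lceil P/m\rceil\le(1+\epsilon/4)P/m$ consecutive virtual vertices. It therefore suffices to bound each virtual load by $(1+\epsilon/2)B'$.

Cells in layer $t$ have $k_t$ digits, where $k_t=t-1$ for $t\le s$ and $k_t=2t-s-1$ for $t\ge s$. In particular $k_r=D$.

### A.1 Degree and Control Traffic

In stage 1, a site sends each sampled key to the whole 1-block of its address. In stage $t\ge2$, vertex $v$ obtains the $(t-1)$-block samples from the at most $g^2$ vertices that differ from $v$ only in digits $2t-1$ and $2t$, counted from the right. In stage $s$ it also obtains the samples sent to $v+g^{2s}$, if that address exists. When $s=1$ there is only one block.

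By (2), each address gets $O(\lambda)$ packets and samples, and each site has $O(\lambda P/m)$ of them. Since $D\ge2$, real degrees are
$$O(\lambda g^2P/m)\le Hm^{2/D}=Hm^{1/\gamma(r)}.$$
A real vertex receives $O(\lambda P^2/m)\le Hm$ control keys.

### A.2 Correctness

Each key belongs to the sample of a given $t$-block independently with probability $\rho_t=\lambda\min(g^{2t},P)/n$. Since $2(s-1)\le D$, inequality (2) gives, for every $t$-block with $t\le s$ and every key $x$,
$$|\hat F(x)-F(x)|\le\eta\,g^{-\min(t,s-1)}. \tag{3}$$

We claim that, for $1\le t\le s$, vertex $(c,o)$ of layer $t$ receives

- all items of class $o$ with $g^{t-1}F(x)\in[c-\eta,\,c+1+\eta]$, and
- only items with $g^{t-1}F(x)\in[c-3\eta,\,c+1+3\eta]$.

This is immediate for $t=1$. The range of $F$ required of a child cell lies inside that required of its parent. So the parent holds the required items, and (3) ensures that it forwards them. The second statement follows directly from (3) and the forwarding rule.

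A cell in layer $t\ge s$ consists of $g^{2(r-t)}\le g^{2t}$ addresses and lies inside one $t$-block. Its vertices therefore have the same sample. In layer $s$ they can compute both $b_c$ and $b_{c+1}$.

By (3), the boundaries $b_c$ exist and are nondecreasing. Moreover, every key $x\in[b_c,b_{c+1})$ satisfies $g^{s-1}F(x)\in[c-\eta,c+1+\eta]$. After AGREE, each item thus has exactly one copy, in the cell whose range contains it. SPLIT preserves this property, because all vertices of a cell cut its range identically.

### A.3 Load

For $t\le s$, the items received by a cell lie in an interval of at most $(1+6\eta)ng^{-k_t}+1\le(1+7\eta)ng^{-k_t}$ keys.

For $s\le t<r$, put $N=ng^{-k_{t+1}}$. Since $k_{t+1}\le\min(2t,D)$, we have $\rho_tN\ge\lambda$. By (2), the number of sampled keys of a $t$-block in any interval $R$ is within $\eta\rho_t\max(|R|,N)$ of $\rho_t|R|$.

Suppose that the range of a cell has at most $ag^2N$ keys, where $a\ge1$. Each of its $g^2$ parts then has at most $(1+\eta)a\rho_tN+1\le(1+2\eta)a\rho_tN$ sampled keys. Hence each part has at most
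$$\frac{1+2\eta}{1-\eta}\,aN\le(1+4\eta)aN$$
keys.

It follows that every vertex $(c,o)$ of layer $t$ receives items from an interval of at most $(1+7\eta)^rng^{-k_t}$ keys. Each packet belongs to class $o$ independently with probability $g^{k_t}/P$. By (2), the vertex receives at most $(1+7\eta)^{r+1}B'\le(1+\epsilon/2)B'$ items. □

## B. LOWER BOUND FOR COMPARISON-BASED SCHEMES

### B.1 A Tail Bound for Overlapping Cones

Let $X_1,\dots,X_m$ be independent and uniform on $[0,1]$. Reveal their binary digits one at a time: all first digits, then all second digits, and so on. Let $\mathbf E_i$ denote expectation conditional on the first $i$ digits revealed.

**LEMMA 1.** *Let $m\ge8$. Let $Y_1,\dots,Y_m$ be bounded and nonnegative, where $Y_v$ depends only on $(X_z)_{z\in Z_v}$ for a fixed set $Z_v$. Let $\mu,\beta\ge1/m$ satisfy $\sum_v\mathbf EY_v\le\mu$ and*
$$b:=e^2\mu+10e^2\beta\ln^2m\le1.$$
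*Let $\mathcal E$ be the event that $\sum_{v:\,z\in Z_v}\mathbf E_iY_v\le\beta$ for all $z$ and $i$. Then*
$$\mathbf P\Big[\mathcal E\text{ and }\sup_i\sum_v\mathbf E_iY_v>b\Big]\le m^{-5}.$$

PROOF. Put $\zeta=1/\ln m$. If at most $m$ nonnegative numbers $y_v$ have sum at most $y$, where $y\ge1/m$, concavity gives
$$\sum_vy_v^{1-\zeta}\le m^\zeta y^{1-\zeta}\le e^2y. \tag{4}$$
Define $V_i=\sum_v(\mathbf E_iY_v)^{1-\zeta}$ and $\ell=\zeta/(2e^2\beta)$. By (4), $V_0\le e^2\mu$. Let $T$ be the first $i$ at which the condition defining $\mathcal E$ fails. We show that $\exp(\ell V_{\min(i,T)})$ is a supermartingale.

Condition on the first $i$ digits, with $i<T$, and suppose that the next digit belongs to $X_z$. Only terms with $z\in Z_v$ and $\mathbf E_iY_v>0$ can change. If there are none, there is nothing to prove. Otherwise, for these terms put
$$a_v=(\mathbf E_iY_v)^{1-\zeta},\qquad a=\sum_va_v,\qquad\xi_v=\frac{\mathbf E_{i+1}Y_v}{\mathbf E_iY_v}.$$
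By (4), $\ell a\le\zeta/2$. Each $\xi_v$ has conditional mean one, and it lies in $[0,2]$ because one fair bit is revealed. Convexity of the exponential gives
$$e^{\ell(V_{i+1}-V_i)}\le\sum_v\frac{a_v}{a}G(\xi_v),\qquad G(\xi)=\exp\big(\ell a(\xi^{1-\zeta}-1)\big).$$
For $0<\xi\le2$,
$$G''(\xi)=G(\xi)\,\ell a(1-\zeta)\xi^{-1-\zeta}\big[\ell a(1-\zeta)\xi^{1-\zeta}-\zeta\big]\le0.$$
So $\mathbf E_iG(\xi_v)\le G(1)=1$, which proves the supermartingale property.

By the maximal inequality, except with probability $m^{-5}$, we have $V_{\min(i,T)}\le V_0+5\ell^{-1}\ln m\le b$ for all $i$. On $\mathcal E$ we have $T=\infty$. Finally, $V_i\le1$ implies that each $\mathbf E_iY_v\le1$, and so $\sum_v\mathbf E_iY_v\le V_i$. □

### B.2 Proof of Theorem 2

Set
$$s=\lceil r/2\rceil,\qquad A=200r\kappa,\qquad Q=100A\ln^2m,\qquad K=\lceil100Q^s\rceil.$$
Suppose that the theorem's inequality fails. Since $2s\le r+1$, taking $C$ large ensures that $m$ is large, that $m\ge r$, and that
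$$m\ge100C_0A\kappa K^2f^{\,r-s+(s-1)/2}, \tag{5}$$
where $C_0\ge1$ is the absolute constant in Step 2 below.

Give the $B$ items of site $z$ consecutive ranks, in input order, and order the sites by $X_z$. Call $X_z$ the *position* of these items. By averaging, fix the scheme's random bits so that the success event $\mathcal S$ has probability at least $1/2$ over $X$. Let $\pi_v$ be the relative order of the positions in the cone of $v$. The items that $v$ holds and sends are functions of $\pi_v$.

**Step 1: Pruning.** Say that $v$ *withholds* an item that it holds if either

- $\mathbf P[\mathcal S\mid\pi_v]<1/A$, or
- $v$ sends the item on more than $A$ edges.

In the *pruned run*, a transmission of the original run takes place only if its sender still has the item and does not withhold it. Pruned transmissions from $v$ are again functions of $\pi_v$. Call an item *damaged* if some vertex outside the last layer withholds it in the original run. Undamaged items travel identically in the two runs.

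For each $v$, the event that $\mathcal S$ and the first condition both hold has probability at most $1/A$. On $\mathcal S$, vertex $v$ holds at most $\kappa B$ items. Also on $\mathcal S$, at most $\kappa n/A$ vertex–item pairs per layer meet the second condition. Hence
$$\mathbf E[\mathbf 1_{\mathcal S}\cdot\#\text{damaged items}]\le2r\kappa n/A=n/100. \tag{6}$$

Let $W_{vu}$ and $W'_{vu}$ count the items on edge $vu$ in the original and pruned runs. Then $W'_{vu}\le A\,\mathbf P[\mathcal S\mid\pi_v]\,W_{vu}$. For every $u$, therefore,
$$\sum_v\mathbf EW'_{vu}\le A\,\mathbf E\Big[\mathbf 1_{\mathcal S}\sum_vW_{vu}\Big]\le A\kappa B. \tag{7}$$
Steps 2 and 3 concern the pruned run.

**Step 2: Expected traffic.** Fix an interval $I\subseteq[1/4,3/4]$ of length $K/m$. Let $h_v$ be the number of items with position in $I$ held by $v$, divided by $KB$. For a set $S$ in layer $t$ and a vertex $v$ in layer $t-1$, let $Y_v^S$ be the number of copies of such items that $v$ sends into $S$, divided by $KB$. This variable depends only on the positions in the cone of $v$. Moreover,
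$$Y_v^S\le Ah_v,\qquad\sum_{u\in S}h_u\le\sum_vY_v^S. \tag{8}$$

Suppose that the cone of $v$ has $N\le f^{t-1}$ sites. Given $\pi_v$, the position of its $i$-th smallest site has density
$$N\binom{N-1}{i-1}y^{i-1}(1-y)^{N-i}.$$
By the standard bound on a binomial point probability, this is at most $C_0\sqrt N$ for $y\in[1/4,3/4]$. So, given $\pi_v$, each item sent by $v$ has position in $I$ with probability at most $C_0f^{(t-1)/2}K/m$. With (7), this gives
$$\sum_v\mathbf EY_v^S\le C_0A\kappa|S|f^{(t-1)/2}/m.$$
By (5), we conclude that
$$\sum_v\mathbf EY_v^S\le1/K\qquad\text{whenever }1\le t\le s\text{ and }|S|\le100Kf^{r-s}. \tag{9}$$

**Step 3: Induction over layers.** Let $D_t(z)$ be the set of layer-$t$ vertices whose cones contain $z$. Put $\beta_t=Q^t/K$, so that $\beta_s\le1/100$. Let $\mathcal E_t$ be the event that
$$\sum_{v\in D_t(z)}\mathbf E_ih_v\le\beta_t\quad\text{for all }z\text{ and }i.$$
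The event $\mathcal E_0$ always holds, since a site has $B$ items.

Let $t$ and $S$ be as in (9). Apply Lemma 1 to the variables $Y_v^S$, with $\mu=1/K$ and $\beta=A\beta_{t-1}$. By (8), $\mathcal E_{t-1}$ implies the lemma's event $\mathcal E$. The choice of $Q$ gives $b\le\beta_t\le1$. Thus, outside an event of probability $m^{-5}$, $\mathcal E_{t-1}$ implies
$$\sum_{u\in S}\mathbf E_ih_u\le\beta_t\quad\text{for all }i. \tag{10}$$

For $t\le s-1$ we have $|D_t(z)|\le f^{s-1}\le f^{r-s}$. Applying (10) to these sets establishes $\mathcal E_1,\dots,\mathcal E_{s-1}$ in turn.

Next, a *window* is a set of $100K$ consecutive sinks. It has at most $100Kf^{r-s}$ ancestors in layer $s$, where a vertex counts as its own ancestor. Apply (10) to the ancestor set of each window and let $i\to\infty$, using martingale convergence. Except with probability $rm^{-4}$, we obtain:

> (∗) For every window, at most $KB/100$ items with position in $I$ reach its ancestors in layer $s$.

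**Step 4: Counting.** Choose $\lfloor m/(2K)\rfloor\ge m/(4K)$ disjoint intervals $I$ as in Step 2. Except with probability $rm^{-3}+me^{-K/8}<1/10$, every one of them satisfies (∗) and contains the positions of at least $K/2$ sites. So this event and $\mathcal S$ hold together with probability at least $2/5$. Assume that they do.

In the original run, the items of each interval are kept by sinks within some consecutive span. Take these spans to be minimal. They are ordered, and successive spans share at most one sink. Hence at most $m/(100K)$ spans contain more than $100K$ sinks. At least $m/(5K)$ intervals therefore have all their items kept within one window.

By (∗), each such interval has at most $KB/100$ undamaged items. It thus has at least $0.49KB$ damaged ones, and there are at least $0.098n$ damaged items in total. Since $0.4\cdot0.098>0.01$, this contradicts (6). □

## C. CANDIDATE CUT SCHEME

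We prove Theorem 3. Put $a=\lceil\sqrt{\log m/\log w}\rceil+1\ge2$. Let $P=2^D$ be the least power of two that is at least $C_1m^{1+2/a}w^2\epsilon^{-5}$, where $C_1$ is a large absolute constant. Set
$$\Lambda=\frac Pm,\quad g=2^{\lceil D/d\rceil},\quad\eta=\frac{\epsilon}{100w},\quad\nu=\frac{\epsilon^2\eta}{1200\,w^{a+2}},\quad\lambda=\lceil240\nu^{-2}\ln n\rceil.$$

We have $n\le2^w$ and $g\le2\Lambda m^{1/d}$. Both $m^{1/a}$ and $w^{a-2}$ are at most $2^{\sqrt{\log m\log w}}$. By taking $C$ large, we can therefore make $\Gamma$ exceed any fixed multiple of $\Lambda^2\lambda w$.

In particular, the assumption on $B$ gives $B'\ge\lambda g$ and $D\le\log n\le w$. Packets have size $\sigma=\lfloor B'/(\lambda g)\rfloor$. If $d>D$, let the surplus stages route across no digits.

### C.1 Counting the Candidates

**LEMMA 2.** *Let $j<D$, and let $R$ be a fixed interval with $N_j/2\le|R|\le2N_j$.*

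*(i) For every nondecreasing function $\varphi$ within $e_j$ of $\varphi_R$, exactly one cut passes at depth $j$ with slack $0$.*

*(ii) Between $1$ and $w$ cuts pass at depth $j$ with slack $3$ for $\varphi_R$. The probability over $\theta_j$ that more than one passes is at most $q=6w\nu/\eta$.*

PROOF. (i) The parameters give $\varphi(0)<-\theta_j$ and $\varphi(2^w)>\theta_j$. Since keys are distinct, $\varphi$ increases by at most $2+2e_j\le2\theta_j$ between consecutive integers.

Run binary search on $[0,2^w]$. At midpoint $y$, move right if $\varphi(y)<-\theta_j$, move left if $\varphi(y)>\theta_j$, and otherwise stop. The search cannot reach an interval of length one, so it stops at some $y$. The current endpoints are $y^-$ and $y^+$, so $y$ passes.

If $y<z$ both pass, monotonicity gives $z<y^+$ and $y>z^-$. Then $z-y$ is a positive multiple of $\min(y^+-y,\,z-z^-)$ and is also smaller than it. This is impossible.

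(ii) Run a different binary search, which moves right if $\varphi_R(y)<0$ and left otherwise. Its $w$ midpoints do not depend on $\theta_j$.

Suppose that $y$ passes with slack $3$. Since $3e_j\le\theta_j$, we have $\varphi_R(y^-)<0<\varphi_R(y^+)$. Every midpoint outside $(y^-,y^+)$ therefore directs the search toward $y$. So $y$ is one of the $w$ midpoints, and each of $y^\pm$ is an earlier midpoint, $0$ or $2^w$.

Except with probability $w\cdot6e_j/(\eta N_j)=q$, the threshold $\theta_j$ differs by more than $3e_j$ from $|\varphi_R|$ at every midpoint. This always holds at $0$ and $2^w$, where $|\varphi_R|=|R|$. In that case passing with slack $3$ implies passing with slack $0$, and (i) gives uniqueness. Existence also follows from (i). □

Call a branch *plausible* if each cut $y_i$ passes with slack $3$ for the true function $\varphi_{R_i}$. Such a cut has $|\varphi_{R_i}(y_i)|\le3\eta N_i$, and its two parts have sizes $(|R_i|\pm\varphi_{R_i}(y_i))/2$. By induction, every plausible branch satisfies
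$$\left|\frac{|R_j|}{N_j}-1\right|\le3\eta j\le\frac{\epsilon}{30}. \tag{11}$$
Lemma 2 thus applies along every plausible branch. In particular, reference branches exist and are unique.

Let $K(c)$ be the number of plausible branches for cell $c$. Every plausible branch has a plausible extension, so $K(c)\ge1$ and $K$ does not decrease when $c$ is extended.

**LEMMA 3.** *With probability at least $1-\epsilon/5$ over the thresholds, the $P$ full addresses $v$ satisfy*
$$\frac1P\sum_vK(v)\le1+\frac{\epsilon}{10},\qquad\max_vK(v)\le K^*:=(20P/\epsilon)^{1/a}.$$

PROOF. Fix $v$, and let $K_j$ count the plausible branches of its prefix of length $j$. These branches are determined by $\theta_0,\dots,\theta_{j-1}$. If they have $\xi_1,\dots,\xi_{K_j}$ plausible extensions, then
$$K_{j+1}^a\le K_j^{a-1}\sum_i\xi_i^a.$$
Lemma 2 gives $\mathbf E[K_{j+1}^a\mid\theta_0,\dots,\theta_{j-1}]\le(1+qw^a)K_j^a$. Since $qw^aD\le\epsilon^2/200$,
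$$\mathbf EK(v)\le\mathbf EK(v)^a\le1+\epsilon^2/100.$$
Apply Markov's inequality to $P^{-1}\sum_v(K(v)-1)$ and to $\sum_vK(v)^a$. Each claimed bound fails with probability at most $\epsilon/10$. □

### C.2 Correctness of Part (a)

A class in layer $t\le d$ contains each packet independently with probability $\rho=2^{j_{t-1}}/P$. For $j_{t-1}\le j\le j_t$ we have $\rho N_j\ge B'/g\ge\lambda\sigma$.

Apply (2) with $\mu=2\rho N_j$ and accuracy $\nu/4$. For every interval of at most $2N_j$ keys, the class count divided by $\rho$ is then within $e_j/2$ of the true count. Consequently, for every $R$ with $|R|\le2N_j$, the estimate of $\varphi_R$ is within $e_j$ of the truth everywhere.

We claim that every vertex $(c,o)$ in layers $1,\dots,d+1$ satisfies the following.

1. Every branch that it receives is plausible.
2. It keeps the reference branch of $c$.
3. For each branch that it keeps, it has all class-$o$ items in the interval of that branch, and the correct class-$o$ counts.

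These statements hold in layer 1. Suppose that they hold in layer $t$.

By statement 3, a vertex can compute its estimates and counts for every extension. A cut that passes with slack $2$ for an estimate passes with slack $3$ for the true function. Applying this cut by cut, with (11), proves statement 1 for layer $t+1$.

A reference cut passes with slack $2$ for every estimate. All predecessors therefore send the reference branch, which proves statement 2. The class of a vertex is the disjoint union of the classes of its predecessors. It keeps only branches sent by all of them, which proves statement 3.

In layer $d+1$ the class is the whole input, so all counts are exact. By Lemma 2(i), the test with slack $0$ selects precisely the reference branch. Its vertex has every item in its interval and knows the number of smaller keys. The last stage thus delivers every item once, in order, together with the offset that determines its rank.

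### C.3 Load and Degree in Part (a)

In each of the layers $1,\dots,d+1$, assign the virtual vertices to real vertices independently and uniformly at random. A stage that routes across no digits reuses the previous assignment.

Consider the stage that leaves layer $t\le d$. Its virtual degree is $g_t=2^{j_t-j_{t-1}}\le g$. By (11) and the interval estimates above, an edge into $v$ carries at most
$$K(v)(1+\epsilon/10)B'/g_t$$
items and $O(K(v)D)$ control words. So $v$ receives at most $K(v)(1+\epsilon/10)B'$ items. By (2), this bound also holds in layer 1.

Condition on thresholds that satisfy Lemma 3. Let $Z$ be the sum of $K(v)$ over the virtual vertices assigned to one real vertex. Its terms are independent and lie in $[0,K^*]$, and $\mathbf EZ\le(1+\epsilon/10)\Lambda$. Since $a\ge2$,
$$\frac{\Lambda}{K^*}\ge\Big(\frac{\Lambda\epsilon}{20}\Big)^{1/2}m^{-1/a}\ge3000\,\epsilon^{-2}\ln n$$
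for large $C_1$. By (2), $Z\le(1+\epsilon/10)^2\Lambda$. The real vertex therefore receives at most $(1+\epsilon/10)^3B\le(1+\epsilon)B$ items and $O(\Lambda gD)\le\Gamma m^{1/d}$ control words.

The same argument bounds what it sends from layers $1,\dots,d$. Replace $K(v)$ by the average of $K$ over the successors of $v$. This preserves the overall average and the bound $K^*$. In the last stage a vertex sends each item it holds at most once, and one offset per virtual vertex.

Each sink receives at most $\lceil\Lambda\rceil$ reference intervals. By (11), its load is at most $(\Lambda+1)(1+\epsilon/30)B'\le(1+\epsilon)B$.

Finally, $K\ge1$ implies that a real vertex hosts at most $Z\le2\Lambda$ virtual ones. Each site has $O(\Lambda\lambda g)$ packets, and by (2) each address receives $O(\lambda g)$ packets. All real degrees are thus $O(\Lambda\lambda g)\le\Gamma m^{1/d}$. The total failure probability is at most $\epsilon/5+O(n^{-5})\le\epsilon$. This proves part (a).

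### C.4 Proof of Part (b)

In addition, sample each key independently with probability $\lambda/B'$ and give it a uniformly random address. Spread these keys by control messages. In stage 1, a key goes to all addresses that differ from its own only in the first $j_1$ bits. In stage $t=2,\dots,d$, vertices exchange all sampled keys that they know across bits $j_{t-1}+1,\dots,j_t$.

Every vertex of layer $d$ then knows the entire sample. By (2), degrees remain $O(\Lambda\lambda g)$, and a real vertex receives $O(\Lambda\lambda P)$ additional words. The total is at most $\Gamma m$.

By (2) again, the rescaled sample estimates $\varphi_R$ within $e_j$ whenever $|R|\le2N_j$. Redefine the reference branches by requiring slack $0$ for these sample estimates. Inductively, Lemma 2(i) shows that they exist and are unique. Their cuts pass with slack $1$ for the true functions, so they are plausible. They also pass with slack $2$ for every class estimate. The arguments of Sections C.2 and C.3 therefore apply unchanged up to layer $d$.

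Each vertex $(c,o)$ of layer $d$ can now compute all reference intervals. It discards items outside the reference interval of $c$. It sends every other item directly to sink $\lfloor vm/P\rfloor+1$, where $v$ is the full address whose reference interval contains the item.

Each item is sent exactly once, and the sink loads are bounded as before. A cell in layer $d$ has at most $g$ vertices and at most $g$ full addresses, so this stage has degree $O(\Lambda g)$. The depth is $d+1$. □
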